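# A TIGHT LOWER BOUND FOR DERIVATIVE-FREE METHODS ON SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS UNDER A POLYAK–ŁOJASIEWICZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study symmetric linear complementarity problems whose matrix has norm at most 4 and whose Fischer–Burmeister residual is everywhere at most $\kappa$ times the norm of the gradient of the merit function. We show that, for large $\kappa$, small $\varepsilon$ and sufficiently high dimension, every deterministic or randomized derivative-free method needs $\Omega(\kappa^2\ln(1/\varepsilon))$ function evaluations in the worst case to reduce the residual by the factor $\varepsilon$. Thus the $O(\kappa\ln(1/\varepsilon))$ bound of conjugate gradients for indefinite linear equations does not extend to complementarity problems. The conjugate gradient type methods of Q. Li attain the lower bound after a change in their line search. With the original line search they can need $\Omega(\kappa^4\ln(1/\varepsilon))$ iterations.

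**Key words:** *symmetric complementarity problems, derivative-free methods, conjugate gradient type methods, lower complexity bounds*

**Mathematics Subject Classification:** *90C33, 90C56, 90C60*

## 1 Introduction

Let $M\in R^{n\times n}$ be symmetric and let $F(x)=Mx+q$. The symmetric linear complementarity problem LCP$(M,q)$ asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$

Let $\phi(a,b)=a+b-\sqrt{a^2+b^2}$ be the Fischer–Burmeister function, and put

$$\Phi(x)=\big(\phi(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

The solutions of (1.1) are the zeros of $\Phi$. Li [9] used symmetry to approximate $\nabla\Psi(x)$ from two values of $F$, and so turned the modified PRP methods of [4, 16] into two derivative-free conjugate gradient type (DFCG) algorithms. For nonlinear $F$ with a symmetric Lipschitz Jacobian and a bounded level set, it is proved in [9] that $\liminf\|\nabla\Psi(x_k)\|=0$. No rate is given.

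We ask what rate these algorithms, or any others, can have. A natural condition under which descent on $\Psi$ solves (1.1) is the Polyak–Łojasiewicz inequality [11]

$$\|\Phi(x)\|\le\kappa\|\nabla\Psi(x)\|\qquad\forall x\in R^n.\tag{1.2}$$

For a nonsingular linear equation, with $Mx+q$ in place of $\Phi(x)$, the best constant is $\kappa=\|M^{-1}\|$. If $\|M\|$ is bounded, conjugate gradients on the normal equations reduce the residual by the factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ evaluations, against $O(\kappa^2\ln(1/\varepsilon))$ for steepest descent. One would hope for the same gain on (1.1).

The related lower bounds are of two kinds. The first kind concerns linear equations, where $\Omega(\kappa\ln(1/\varepsilon))$ matrix-vector products are necessary. This is classical for deterministic methods, see [10], and was recently proved for randomized methods by Dereziński, Epperly and Meyer [5] and by Shamir [12].

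The second kind concerns nonconvex optimization. Carmon, Duchi, Hinder and Sidford [2] proved an $\Omega(\varepsilon^{-2})$ bound for stationary points of smooth functions. Yue, Fang and Lin [15] showed that deterministic first-order methods cannot improve on the order of steepest descent for general Polyak–Łojasiewicz functions. Yudin and Gasnikov [14] treated Gauss–Newton type methods for general nonlinear systems. Hamaguchi, Marumo and Takeda [8] obtained a deterministic $\Omega(\varepsilon^{-2})$ bound for quadratic objectives over a polytope. These proofs are free to design the objective or the feasible set, and they do not apply to (1.1)–(1.2). Here the only nonlinearity is the given function $\phi$, which cannot be hidden by a rotation. Upper bounds for derivative-free methods on smooth equations can be found in [7].

The purpose of this paper is to determine the dimension-free complexity of (1.1) under (1.2) and $\|M\|\le4$. For large $\kappa$ and small $\varepsilon$ it is

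$$\Theta\big(\kappa^2\ln(1/\varepsilon)\big),$$

with or without randomization. The hard problems have a unique solution, bounded level sets and $\|M^{-1}\|\le2$. For deterministic methods, dimension $O(\kappa^6/\varepsilon)$ suffices. It follows that, in high dimension, reaching $\|\nabla\Psi(x)\|\le\varepsilon$ takes $\Omega(\Psi(0)\varepsilon^{-2})$ evaluations under the assumptions of [9], even for affine $F$. We know of no earlier lower bound for this class that exceeds the order known for linear equations.

Several tools are borrowed. Chains built from a function with a degenerate stationary point appear in [3], and geometrically scaled chains in [15]. We also use resisting oracles [10], rounding of the Beck–Fiala type [1], and the Gaussian masking of Simchowitz, El Alaoui and Recht [13]. The new ingredients are a complementarity problem in three variables that serves as a link of the chain, and a way of hiding the chain that preserves (1.2).

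Section 2 analyzes the DFCG algorithms on linear problems. Section 3 constructs the chain, and Section 4 proves the lower bounds. One elementary calculation is left to the Appendix.

## 2 The DFCG Algorithms on Linear Problems

We first fix the problem class and the model. Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.1.** The class $\mathcal P(\kappa)$ consists of the problems LCP$(M,q)$, of any dimension, such that $M$ is symmetric, $\|M\|\le4$ and (1.2) holds. A *method with $k$ evaluations* receives $n$ and $q$, evaluates $F$ at points $x^1,\dots,x^k\in R^n$, and returns a point $\hat x$. Each point is an arbitrary measurable function of the earlier information and, for a randomized method, of a random seed.

Put $\varphi=\frac12\phi^2$. Both $\phi$ and $\nabla\varphi$ are positively homogeneous of degree one, smooth away from the origin, and globally Lipschitz (for $\nabla\varphi$, see [6] or [9, Lemma 3.2]). Hence $\Phi$ and $\nabla\Psi$ have absolute Lipschitz constants when $\|M\|\le4$. Let $\ell\ge1$ be such a constant for $\nabla\Psi$.

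The partial derivatives $\phi_a,\phi_b$ lie in $[0,2]$, and their sum lies in $[\frac12,4]$. We set both equal to 1 at the origin. The function $\lambda=\phi_b/(\phi_a+\phi_b)$ takes values in $[0,1]$, is homogeneous of degree zero, and is continuous away from the origin. It satisfies $\lambda(1,0)=1$ and $\lambda(0,1)=0$. Let $\Lambda(x)$ and $D(x)$ be the diagonal matrices with entries $\lambda$ and $\phi_a+\phi_b$, evaluated at $(x_i,F_i(x))$. Then

$$\nabla\Psi(x)=H(M,\Lambda(x))\,D(x)\,\Phi(x),\qquad H(M,\Lambda):=I+(M-I)\Lambda.\tag{2.1}$$

**Lemma 2.2.** *For all $a,b$, the function $t\mapsto\varphi(a+t,b+t)$ is strongly convex with modulus $1/5$.*

*Proof.* At a point $(a,b)\ne0$, put $u=(a+b)/\sqrt{a^2+b^2}\in[-\sqrt2,\sqrt2]$. The second derivative of $\varphi$ in the direction $(1,1)$ is

$$(2-u)^2-(u-1)(2-u^2).$$

This is at least 1 when $u\le1$. When $1\le u\le\sqrt2$, it is at least $(2-\sqrt2)^2-2\sqrt2\,(\sqrt2-1)^2/4>1/5$. Since $\varphi$ is continuously differentiable, the conclusion also holds on the line through the origin. □

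For affine $F$, the difference quotient used in [9] is exact, so one extra evaluation gives $g_k=\nabla\Psi(x_k)$. With $d_0=-g_0$ and $y_{k-1}=g_k-g_{k-1}$, the two DFCG directions are

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{\|g_{k-1}\|^2}$$

and

$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1}.$$

The line search reduces to choosing the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$\Psi(x_k)-\Psi(x_{k+1})\ge\sigma_1\|\alpha_kd_k\|^2+\sigma_2\|\alpha_k\Phi(x_k)\|^2.\tag{2.2}$$

In [9], $\rho\in(0,1)$ and $\sigma_1,\sigma_2>0$. The next proposition shows the effect of $\sigma_2$. Its first part is a standard argument along the lines of [11, 16].

**Proposition 2.3.** *Fix $\rho\in(0,1)$ and run either algorithm from $x_0=0$.*

(i) *Let $\sigma_1=\ell$ and $\sigma_2=0$. If $M$ is symmetric and $\|M\|\le4$, then $O(1+\Psi(0)\varepsilon^{-2})$ evaluations give $\|\nabla\Psi(x_k)\|\le\varepsilon$. On $\mathcal P(\kappa)$, with $\kappa\ge1$ and $\varepsilon\le1/2$, $O(\kappa^2\ln(1/\varepsilon))$ evaluations give $\|\Phi(x_k)\|\le\varepsilon\|\Phi(0)\|$.*

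(ii) *Fix $\sigma_1,\sigma_2>0$. For all sufficiently large $\kappa$ and all $\varepsilon\le1/64$, there is a problem in $\mathcal P(\kappa)$ with $n=1$ on which $|\Phi(x_k)|\le\varepsilon|\Phi(0)|$ requires $k\ge c\,\sigma_2\kappa^4\ln(1/\varepsilon)$.*

*Proof.* (i) Both directions satisfy $g_k^Td_k=-\|g_k\|^2$. Therefore

$$\big|\Psi(x_k)-\Psi(x_k+\alpha d_k)-\alpha\|g_k\|^2\big|\le\tfrac\ell2\alpha^2\|d_k\|^2.$$

Together with (2.2), this gives $\ell\alpha_k\|d_k\|^2\le2\|g_k\|^2$, and so

$$\|d_{k+1}\|\le\|g_{k+1}\|\Big(1+\frac{2\|y_k\|\|d_k\|}{\|g_k\|^2}\Big)\le5\|g_{k+1}\|.$$

Hence every $\alpha\le1/(38\ell)$ passes the test. Each iteration uses a bounded number of evaluations and decreases $\Psi$ by at least $\ell(\rho/(38\ell))^2\|g_k\|^2$. Summation proves the first claim. The second follows from $\|g_k\|^2\ge2\Psi(x_k)/\kappa^2$.

(ii) Let $F(x)=\mu x-1$ with $\mu=2/\kappa\le1/32$. Then $\Phi'=\phi_a+\mu\phi_b\in[\mu/2,4]$, so the problem belongs to $\mathcal P(\kappa)$. In one dimension $d_k=-g_k$. Since $|\Phi(x_k)|\le|\Phi(0)|=2$, every step has length at most 8.

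Because $\phi(a,b)\le b$, we have $\Phi(x_k)\le-1/4$ up to and including the first iterate in $[1/(2\mu),\infty)$. All later iterates stay in this interval, since $\Phi$ is increasing and $|\Phi(x_k)|$ decreases. On this interval $|F(x)|\le\mu x$, so $\phi_a\le\mu^2/2$ and $\Phi'\le3\mu$. Thus

$$|\Phi(x_{k+1})-\Phi(x_k)|\le9\mu^2\alpha_k|\Phi(x_k)|.$$

The left side of (2.2) is then at most $9\mu^2\alpha_k\Phi(x_k)^2$, which forces $\alpha_k\le9\mu^2/\sigma_2$. It follows that $|\Phi(x_{k+1})|\ge(1-81\mu^4/\sigma_2)|\Phi(x_k)|$, and this proves (ii). □

## 3 A Chain of Small Problems

We first construct a problem in three variables, called a *cell*. Its merit function has two stationary points. One is the solution, and the other disappears under a small change of the data. We then couple many cells so that each solved cell supplies this change to the next.

Put

$$u_0=\sqrt{2^{1/3}-1}=0.5098\ldots,\qquad p=\frac{1-u_0}2,\qquad\bar p=1-p,$$

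so that $3<\bar p/p<3.1$. Define three vectors of $R^2$:

$$\mathbf p=(p,\bar p),\qquad\mathbf d=(1,-1),\qquad\mathbf t=(t_1,t_2)=\frac2{\phi(\mathbf p)}\big(-\phi_b(\mathbf p),\phi_a(\mathbf p)\big).$$

By the definition of $\mathbf t$ and Euler's identity,

$$\nabla\varphi(\mathbf p)^T\mathbf t=0,\qquad pt_2-\bar pt_1=2.\tag{3.1}$$

For $(r,\theta,s)\in R^3$, let

$$P_1=r\mathbf p+\theta\mathbf t+\bar ps\,\mathbf d,\qquad P_2=r\mathbf p+\theta\mathbf t-ps\,\mathbf d,\qquad E(r,\theta,s)=p\varphi(P_1)+\bar p\varphi(P_2).$$

The following lemma is proved in the Appendix.

**Lemma 3.1.** *The function $\omega(s)=E(1,0,s)$ has exactly two stationary points, $0$ and $1$. Moreover, $\omega''(0)=0$, $\omega'''(0)<0$ and $\mathbf d^T\nabla^2\varphi(\mathbf p)(0,1)^T>0$.*

For a small $\delta>0$, we parametrize the variable $\zeta\in R^3$ and the function value $F\in R^3$ of the cell by $(r,y,s)$. With $\theta=\delta y$ and $\sigma=\delta r-1$, set

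$$(\zeta_1,F_1)=\sqrt p\,P_1,\qquad(\zeta_2,F_2)=\sqrt{\bar p}\,P_2,\qquad(\zeta_3,F_3)=(\sigma+y,\sigma-y).\tag{3.2}$$

To see that this defines a symmetric problem, use the orthonormal basis

$$e=(\sqrt p,\sqrt{\bar p},0)^T,\qquad e_3=(0,0,1)^T,\qquad v=(\sqrt{\bar p},-\sqrt p,0)^T.$$

We have $v^T\zeta=-v^TF=\sqrt{p\bar p}\,s$ and

$$\binom{e^T\zeta}{\zeta_3+1}=X\binom ry,\quad\binom{e^TF}{F_3+1}=Y\binom ry,\quad X=\begin{pmatrix}p&\delta t_1\\\delta&1\end{pmatrix},\quad Y=\begin{pmatrix}\bar p&\delta t_2\\\delta&-1\end{pmatrix}.$$

For small $\delta$, the matrix $X$ is invertible, so $(r,y,s)$ are affine coordinates for $\zeta$. By (3.1), $X^TY$ is symmetric, and hence so is $YX^{-1}$. Therefore

$$F=G\zeta+f,\qquad G=G^T,\qquad Gv=-v,\qquad v^Tf=0.\tag{3.3}$$

As $\delta\to0$, the eigenvalues of $G$ tend to $\bar p/p,-1,-1$. We may assume that their absolute values lie in $[\frac78,\frac72]$.

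Let $\psi(\zeta,h)$ be the merit function of LCP$(G,f-hv)$, and let $\psi(\zeta)=\psi(\zeta,0)$. Then

$$\psi(\zeta)=E(r,\theta,s)+B(\sigma,y),\qquad B(\sigma,y)=\varphi(\sigma+y,\sigma-y).$$

The functions $E$ and $B$ do not depend on $\delta$.

**Lemma 3.2.** *For all sufficiently small $\delta>0$, the following statements hold.*

(i) *LCP$(G,0)$ has only the zero solution. LCP$(G,f)$ has exactly one solution $\zeta^*$. With $F^*=G\zeta^*+f$, the numbers $\zeta_1^*$, $F_2^*$ and $v^T\zeta^*$ are positive.*

(ii) *The matrix $H(G,\mathrm{diag}(1,0,\lambda_3))$ is nonsingular for all $\lambda_3\in[0,1]$.*

(iii) *The function $\psi(\cdot)$ has exactly one other stationary point $\zeta^0$, and $v^T\zeta^0=0$.*

(iv) *We have $\psi_h(\zeta^*,0)=\psi_h(\zeta^0,0)=0$. There is no sequence $(\zeta,h)\to(\zeta^0,0)$ with $h>0$ and $\nabla_\zeta\psi(\zeta,h)=o(h)$.*

*Proof.* (i) Write $\sigma=\delta r-\iota$, where $\iota=0$ for LCP$(G,0)$ and $\iota=1$ for LCP$(G,f)$. The pairs $P_1,P_2$ have the same coordinate sum $a$. At a solution, $a\ge0$ and each pair is $(a,0)$ or $(0,a)$. Thus $r\mathbf p+\theta\mathbf t=pP_1+\bar pP_2$ is $a$ times one of

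$$(p,\bar p),\quad(\bar p,p),\quad(1,0),\quad(0,1).$$

The third pair gives $|y|=\delta r-\iota$, so $r\ge0$ and $|\theta|\le\delta^2r$. If $r=0$, then $\iota=y=a=s=0$. If $r>0$ and $\delta$ is small, only the first of the four vectors is possible. Then $y=0$, $s=a=r$ and $\delta r=\iota$. This proves (i), with $\zeta^*$ given by $(r,y,s)=(1/\delta,0,1/\delta)$.

(ii) A null vector of the transposed matrix is a variation satisfying

$$dF_1=0,\qquad d\zeta_2=0,\qquad(1-\lambda_3)d\zeta_3+\lambda_3dF_3=0.$$

The first two equations read $\bar p(dr-ds)+t_2d\theta=0$ and $p(dr-ds)+t_1d\theta=0$. By (3.1), $dy=0$ and $dr=ds$. The third equation then gives $dr=0$.

(iii) The stationarity equations are

$$E_r+\delta B_\sigma=0,\qquad\delta E_\theta+B_y=0,\qquad E_s=0.\tag{3.4}$$

On the segment $y=s=0$, $0<r<1/\delta$, we have $E_\theta=E_s=B_y=0$ and

$$\psi=\varphi(\mathbf p)r^2+\varphi(-1,-1)(1-\delta r)^2.$$

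So this segment contains exactly one stationary point $(r_0,0,0)$, which we call $\zeta^0$.

Suppose that a third stationary point exists along a sequence $\delta\to0$. Multiply the equations (3.4) by $r,y,s$ and add them. Euler's identity gives $B_\sigma=-2\psi$, which is negative by (i). Put $R_3=\sqrt{\sigma^2+y^2}>0$ and $\phi_3=2\sigma-\sqrt2R_3$. Then

$$B_\sigma=\phi_3\big(2-\sqrt2\,\sigma/R_3\big),\qquad B_y=-\sqrt2\,\phi_3\,y/R_3.$$

Consequently $\phi_3<0$, and

$$E_r>0,\qquad\theta E_\theta=-yB_y\le0.\tag{3.5}$$

If $2\sigma\le|y|$, then $|\phi_3|\ge(\sqrt2-2/\sqrt5)R_3$. Hence $|B_y|\ge|y|/2$, and

$$|\theta|\le2\delta^2|E_\theta|.\tag{3.6}$$

If $2\sigma>|y|$, then $|\theta|\le2\delta^2r$. In both cases $|\theta|\le C\delta^2\|(r,\theta,s)\|$.

The vectors $(r,\theta,s)$ are nonzero by (3.5). Along a subsequence, their normalizations converge to a unit vector $(\bar r,0,\bar s)$. At this vector $E_s=0$, $E_r\ge0$ and $2E=\bar rE_r$. If $\bar r\le0$, then $E=0$. The pairs $P_1,P_2$ are then nonnegative with coordinate sum $\bar r$, so $\bar r=\bar s=0$, which is impossible. Therefore $\bar r>0$. By Lemma 3.1, we have $r>0$, $\theta=O(\delta^2r)$, and $s/r$ tends to 1 or to 0.

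Suppose that $s/r\to1$. Near $(\theta,s)=(0,1)$, the function $E(1,\theta,s)$ is smooth and agrees to second order with

$$\tfrac p2\big(t_2\theta-\bar p(s-1)\big)^2+\tfrac{\bar p}2\big(t_1\theta-p(s-1)\big)^2.$$

This form is positive definite by (3.1). By homogeneity, $\theta E_\theta+(s-r)E_s>0$ at our points unless $(\theta,s)=(0,r)$. In the latter case $E=0$, and so $E_r=0$. Both alternatives contradict (3.4)–(3.5).

Suppose that $s/r\to0$. Then $E_r=(2\varphi(\mathbf p)+o(1))r$, while $|B_\sigma|\le C(1+\delta r)$. By (3.4), $r=O(\delta)$. Thus $\sigma<0$ and (3.6) applies. Since $E_\theta(r,0,0)=0$ and $\nabla E$ is Lipschitz, we obtain $|\theta|\le C\delta^2(|\theta|+|s|)$, that is, $\theta=O(\delta^2|s|)$. If $s=0$, the point is $\zeta^0$, so $s\ne0$. Since $E_s(1,\theta,0)=0$ for all $\theta$, we have $E_s(1,\theta,s)=\omega'(s)+O(|\theta s|)$ near $(0,0)$. Hence

$$E_s(1,\theta/r,s/r)=\big(\tfrac12\omega'''(0)+o(1)\big)(s/r)^2\ne0,$$

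contrary to (3.4).

(iv) The parameter $h$ adds $-h\sqrt{\bar p/p}\,(0,1)$ to $P_1$ and $h\sqrt{p/\bar p}\,(0,1)$ to $P_2$. Thus

$$\psi_h=\sqrt{p\bar p}\,\big(\varphi_b(P_2)-\varphi_b(P_1)\big),$$

which vanishes at both stationary points.

Near $(\zeta^0,0)$, none of the three pairs is zero, so $\psi$ is smooth. Put $w=(r-r_0,y)$. At $(\zeta^0,0)$ we have

$$\psi_{rr}>0,\qquad\psi_{ry}=0,\qquad\psi_{yy}=2+2\sqrt2+O(\delta^2)>0,\qquad\psi_{sr}=\psi_{sy}=\psi_{ss}=0.$$

By Lemma 3.1, we also have

$$\psi_{sss}=\omega'''(0)/r_0<0,\qquad\psi_{sh}=-\sqrt{p\bar p}\;\mathbf d^T\nabla^2\varphi(\mathbf p)(0,1)^T<0.$$

Along a sequence as in (iv), the relation $\nabla_w\psi=o(h)$ gives $\|w\|=O(s^2+h)$. Taylor's formula then yields

$$\psi_s(\zeta,h)=\psi_{sh}h+\tfrac12\psi_{sss}s^2+o(s^2+h).$$

Both coefficients are negative, so $\psi_s$ is not $o(h)$. □

From now on $\delta$ is fixed, so the data of the cell are absolute constants. We shall use the estimates

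$$\|\zeta\|\le C\big(1+\|\nabla\psi(\zeta)\|\big),\qquad\sqrt{2\psi(\zeta,h)}\ge c-C\big(|v^T\zeta|+|h|\big).\tag{3.7}$$

For the first, note that the merit function of LCP$(G,0)$ is homogeneous of degree two and positive away from zero. By Euler's identity, its gradient has norm at least $c\|\zeta\|$. This gradient differs from $\nabla\psi(\zeta)$ by a bounded vector. For the second, $\psi$ is coercive and has no zero on the plane $v^T\zeta=0$, and $\sqrt{2\psi}$ is Lipschitz in $(\zeta,h)$.

By Lemma 3.2(ii) and compactness, there is $\nu\in(0,\frac14)$ such that $\|H(G,\Lambda)^{-1}\|\le C$ on

$$\mathcal L=\{\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3):\ \lambda_i\in[0,1],\ \lambda_1\ge1-2\nu,\ \lambda_2\le2\nu\}.$$

Fix $\mu_0>0$ with $2\mu_0<\min\{\zeta_1^*,F_2^*\}$, so small that $\lambda\ge1-\nu$ within distance $2\mu_0$ of $(\zeta_1^*,0)$, and $\lambda\le\nu$ within distance $2\mu_0$ of $(0,F_2^*)$.

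We now form the chain. Let $T>K\ge2$ be integers, let $\tau=1-1/K$, and let $0<\eta\le1/8$. For $z=(z_1,\dots,z_T)$ with $z_j\in R^3$, define

$$(Az+b)_j=Gz_j+\tau^jf-\eta\,vv^T(z_{j-1}+z_{j+1}),\qquad z_0:=\zeta^*,\quad z_{T+1}:=0.\tag{3.8}$$

The matrix $A$ is symmetric, and the absolute values of its eigenvalues lie in $[\frac58,\frac{15}4]$. Since $\sum_{j\ge0}\tau^{2j}\le K$, we have $\|b\|\le C\sqrt K$.

Let $\Phi_A$ and $\Psi_A$ refer to LCP$(A,b)$. We say that cell $j$ is *settled* at $z$ if $\tau^{-j}(z_j,(Az+b)_j)$ is within distance $\mu_0$ of $(\zeta^*,F^*)$. We also put

$$S(z)=\Big(\sum_{j=T-K}^T(v^Tz_j)^2\Big)^{1/2}.$$

**Lemma 3.3.** *There is an absolute constant $\eta>0$ such that the following statements hold for all $K,T,z$, with $g=\nabla\Psi_A(z)$.*

(i) $\|z\|\le C(\|g\|+\sqrt K)$.

(ii) *If $1\le J\le T$ and $\|g\|\le\eta^2\tau^J$, then cells $1,\dots,J$ are settled.*

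(iii) $\|\Phi_A(z)\|\le C\sqrt K\,\|g\|$.

(iv) *If $\Lambda$ is diagonal and all its $3\times3$ diagonal blocks lie in $\mathcal L$, then $\|H(A,\Lambda)^{-1}\|\le C$.*

(v) $\|\Phi_A(z)\|\ge c\sqrt K\,\tau^T-CS(z)$.

*Proof.* Constants in this proof do not depend on $\eta$. Sums run over indices in $\{1,\dots,T\}$, and $\Phi_j$ denotes block $j$ of $\Phi_A(z)$. Put

$$\hat z_j=\tau^{-j}z_j,\qquad h_j=\eta\,v^T(\tau^{-1}\hat z_{j-1}+\tau\hat z_{j+1}),\qquad\pi_j=\psi_h(\hat z_j,h_j),$$

with $\pi_0=\pi_{T+1}=0$. Then $\Psi_A(z)=\sum_j\tau^{2j}\psi(\hat z_j,h_j)$, and

$$\tau^{-j}g_j=\nabla_\zeta\psi(\hat z_j,h_j)+\eta(\tau^{-1}\pi_{j-1}+\tau\pi_{j+1})v.\tag{3.9}$$

Since $\tau\ge1/2$ and the gradient of $\psi(\cdot,\cdot)$ is Lipschitz,

$$\|\nabla\psi(\hat z_j)\|\le\tau^{-j}\|g_j\|+C\eta\Big(1+\sum_{|i-j|\le2}\|\hat z_i\|\Big).\tag{3.10}$$

Combining this with (3.7), we get

$$\|z_j\|\le C(\|g_j\|+\tau^j)+C\eta\sum_{|i-j|\le2}\|z_i\|.\tag{3.11}$$

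(i) Square (3.11), sum over $j$, and absorb the last term by taking $\eta$ small.

(ii) Divide (3.11) by $\tau^{\min\{j,J\}}$ and take the maximum over $j$. For small $\eta$, this gives

$$\|z_j\|\le C\tau^{\min\{j,J\}}\qquad\forall j.\tag{3.12}$$

Thus $\|\hat z_j\|\le C$ for $j\le\min\{J+3,T\}$. By (3.10), $\|\nabla\psi(\hat z_j)\|\le C\eta$ for $j\le\min\{J+1,T\}$, and also $|h_j|\le C\eta$ for these $j$. By compactness, their distance from $\{\zeta^0,\zeta^*\}$ tends to zero with $\eta$, uniformly in $K,T,J,j,z$. It is therefore enough to show that, for small $\eta$, the nearer point is $\zeta^*$ for every $j\le J$.

If not, take counterexamples with $\eta\to0$, and let $j\le J$ be the first index for which the nearer point is $\zeta^0$. Then $\hat z_{j-1}\to\zeta^*$ and $\hat z_j\to\zeta^0$. The vector $\hat z_{j+1}$ is zero if $j=T$, and otherwise approaches $\{\zeta^0,\zeta^*\}$. Since $v^T\zeta^*>0=v^T\zeta^0$, we have $c\eta\le h_j\le C\eta$. By the first part of Lemma 3.2(iv), $\pi_{j\pm1}\to0$. Now (3.9) gives

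$$\nabla_\zeta\psi(\hat z_j,h_j)=o(\eta)=o(h_j),$$

which contradicts the second part of Lemma 3.2(iv).

(iii) Let $J$ be the largest index for which the hypothesis of (ii) holds, with $J=0$ if there is none. For $j\le J$, block $j$ of $\Lambda(z)$ lies in $\mathcal L$. Hence (2.1) gives

$$\|\Phi_j\|\le C\|g_j\|+C\eta\sum_{|i-j|=1}\|\Phi_i\|,$$

and so

$$\sum_{j\le J}\|\Phi_j\|^2\le C\|g\|^2+C\eta^2\|\Phi_A(z)\|^2.\tag{3.13}$$

If $J<T$, then $\tau^J\le2\eta^{-2}\|g\|$. Square (3.11) and sum over $j>J$, using (3.12) for the terms with $i\le J$. This yields

$$\sum_{j\ge J}\|z_j\|^2\le C(\|g\|^2+K\tau^{2J}).$$

Since $\|\Phi_j\|\le C(\tau^j+\sum_{|i-j|\le1}\|z_i\|)$, we obtain

$$\sum_{j>J}\|\Phi_j\|^2\le C\eta^{-4}K\|g\|^2.$$

The last inequality is trivial if $J=T$. Adding it to (3.13) proves (iii) for a fixed small $\eta$.

(iv) The matrix $H(A,\Lambda)$ differs by at most $2\eta$ in norm from a block diagonal matrix whose inverse has norm at most $C$.

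(v) For each of the $K$ indices $j>T-K$, (3.7) gives $\|\Phi_j\|\ge c\tau^T-C\sum_{|i-j|\le1}|v^Tz_i|$. The claim follows from the triangle inequality in $R^K$. □

## 4 Lower Complexity Bounds

The chain (3.8) is a single known problem, so it gives no lower bound by itself. We hide it by replacing its variables with groups of copies, where the groups are unknown to the method.

We call $U\in R^{n\times3T}$ a *partition matrix* if its columns are the normalized indicator vectors of a partition of $\{1,\dots,n\}$ into $3T$ nonempty groups. Then $U^TU=I$. The next lemma shows that the properties of the chain survive both the copying and a small perturbation, with constants independent of $n$.

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,\frac18]$ with the following property. Let $\beta=c_0\tau^T/\sqrt K$, let $U$ be a partition matrix, and let $M$ be symmetric. Suppose that*

$$\|M-I-U(A-I)U^T\|\le\beta,\qquad\|q-Ub\|\le\beta\sqrt K.\tag{4.1}$$

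*Then LCP$(M,q)$ belongs to $\mathcal P(C_0\sqrt K)$ for an absolute constant $C_0$. It has a unique solution and bounded level sets, and $\|M^{-1}\|\le2$. Moreover,*

$$S(U^Tx)\le\beta\|x\|\quad\Longrightarrow\quad\|\Phi(x)\|\ge c\,\tau^T\|\Phi(0)\|>0.\tag{4.2}$$

*Proof.* Let $M_0=I+U(A-I)U^T$, and let $F_0,\Phi_0,\Psi_0$ refer to LCP$(M_0,Ub)$. Every eigenvalue of $M_0$ is either 1 or an eigenvalue of $A$. This gives $\|M\|\le4$ and $\|M^{-1}\|\le2$.

Write $x=Uz+x^\perp$ with $z=U^Tx$. Then $F_0(x)=U(Az+b)+x^\perp$. By homogeneity,

$$\Phi_0(Uz)=U\Phi_A(z),\qquad\nabla\Psi_0(Uz)=U\nabla\Psi_A(z).$$

So the function $t\mapsto\Psi_0(Uz+tx^\perp)$ has derivative zero at $t=0$. By Lemma 2.2, its derivative at $t=1$ is at least $\|x^\perp\|^2/5$. Put $\Gamma=\|\nabla\Psi_0(x)\|$. Using Lipschitz continuity and Lemma 3.3(i), (iii), we obtain in turn

$$\|x^\perp\|\le5\Gamma,\quad\|\nabla\Psi_A(z)\|\le C\Gamma,\quad\|x\|\le C(\Gamma+\sqrt K),\quad\|\Phi_0(x)\|\le C\sqrt K\,\Gamma.\tag{4.3}$$

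By (4.1) and (4.3), at the point $x$ we have

$$\|F-F_0\|+\|\Phi-\Phi_0\|+\|\nabla\Psi-\nabla\Psi_0\|\le C\beta(\|x\|+\sqrt K)\le Cc_0(\Gamma+\tau^T).\tag{4.4}$$

*An inverse estimate.* Let $\Lambda$ be diagonal with entries in $[0,1]$. The matrix $\bar\Lambda=U^T\Lambda U$ is diagonal, and its entries are the means of $\Lambda$ over the groups. We claim that

$$\text{all diagonal blocks of }\bar\Lambda\text{ lie in }\mathcal L\quad\Longrightarrow\quad\|H(M,\Lambda)^{-1}\|\le C.\tag{4.5}$$

Indeed, if $H(M_0,\Lambda)w=u$, then $w^\perp=u^\perp$ and

$$H(A,\bar\Lambda)U^Tw=U^Tu-(A-I)U^T\Lambda u^\perp.$$

Lemma 3.3(iv) gives $\|w\|\le C\|u\|$. Since $\|H(M,\Lambda)-H(M_0,\Lambda)\|\le c_0$, the claim follows for small $c_0$.

*The inequality (1.2).* We choose a small absolute constant $\gamma$, and then choose $c_0$ small relative to $\gamma$. If $\Gamma\ge\gamma\tau^T$, the right side of (4.4) is at most $\Gamma/2$. Hence $\|\nabla\Psi(x)\|\ge\Gamma/2$, and (4.3) gives $\|\Phi(x)\|\le C\sqrt K\|\nabla\Psi(x)\|$.

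Suppose that $\Gamma<\gamma\tau^T$. For small $\gamma$, all cells are settled at $z$, by (4.3) and Lemma 3.3(ii). Also,

$$\|(x,F(x))-(Uz,U(Az+b))\|\le C\gamma\tau^T.$$

Let $N$ be the group belonging to coordinate $i\in\{1,2\}$ of cell $j$. The rescaled pairs

$$\sqrt{|N|}\,\tau^{-j}(x_l,F_l(x)),\qquad l\in N,$$

have mean square distance at most $C\gamma^2$ from the $i$th pair of $\tau^{-j}(z_j,(Az+b)_j)$. Call $l$ *typical* if its rescaled pair is within $2\mu_0$ of $(\zeta_i^*,F_i^*)$. For small $\gamma$, Markov's inequality shows that at most a fraction $\nu/2$ of $N$ is not typical. So the mean of $\Lambda(x)$ over $N$ is at least $1-2\nu$ if $i=1$, and at most $2\nu$ if $i=2$. By (2.1) and (4.5), $\|\Phi(x)\|\le C\|\nabla\Psi(x)\|$. Thus (1.2) holds with $\kappa=C_0\sqrt K$.

*Level sets and solutions.* By (2.1), $\Gamma\le C\|\Phi_0(x)\|$. With (4.3) and (4.4), this gives

$$\|\Phi_0(x)\|\le2\|\Phi(x)\|+Cc_0\tau^T,\qquad\|x\|\le C(\|\Phi(x)\|+\sqrt K).\tag{4.6}$$

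The level sets are therefore bounded. So $\Psi$ has a minimizer, which is a solution by (1.2).

Let $x,x'$ be two solutions. Both are stationary, so both fall under the case $\Gamma<\gamma\tau^T$. For each $l$, complementarity gives $(x_l-x_l')(F_l(x)-F_l(x'))\le0$. Hence there is $\Lambda_{ll}\in[0,1]$ with

$$(1-\Lambda_{ll})(x_l-x_l')+\Lambda_{ll}\big(F_l(x)-F_l(x')\big)=0.$$

Suppose that $l$ is typical for both points. If $i=1$, then $x_l,x_l'>0$, and we may take $\Lambda_{ll}=1$. If $i=2$, then $F_l(x),F_l(x')>0$, and we may take $\Lambda_{ll}=0$. Such indices form a fraction at least $1-\nu$ of each group with $i\in\{1,2\}$, so (4.5) applies. Since $H(M,\Lambda)^T(x-x')=0$, we get $x=x'$.

*The residual.* If $S(z)\le\beta\|x\|$, then Lemma 3.3(v), (4.3) and (4.6) give

$$c\sqrt K\tau^T\le\|\Phi_A(z)\|+C\beta\|x\|\le C\|\Phi_0(x)\|+C\beta\|x\|\le C\|\Phi(x)\|+Cc_0\tau^T.$$

For small $c_0$, we conclude that $\|\Phi(x)\|\ge c\sqrt K\tau^T$. This applies in particular to $x=0$. Since $\|\Phi(0)\|\le2\|q\|\le C\sqrt K$, (4.2) follows. □

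We next describe the unknown groups. Let $n=(m+1)T$, and let $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_j\in[0,1]^m$. Let $V\in R^{n\times3T}$ be block diagonal, with $j$th block

$$\begin{pmatrix}\xi_j/\sqrt{pm}&(\mathbf 1-\xi_j)/\sqrt{\bar pm}&0\\0&0&1\end{pmatrix}.$$

The images of $e$ and $e_3$ under this block do not depend on $\xi$. The image of $v$, regarded as a vector of $R^n$ supported on block $j$, is

$$v_j=\Big(\frac{\xi_j-p\mathbf 1}{\sqrt{p\bar pm}},\,0\Big),\qquad\|v_j\|\le2.$$

Put $M(\xi)=I+V(A-I)V^T$ and $q(\xi)=Vb$. By (3.3) and (3.8), $q(\xi)$ depends only on $\xi_1$, and

$$M(\xi)=M^\circ-2\sum_{j=1}^Tv_jv_j^T-\eta\sum_{j=1}^{T-1}\big(v_jv_{j+1}^T+v_{j+1}v_j^T\big),\tag{4.7}$$

where $M^\circ$ does not depend on $\xi$.

Given $\kappa$ and $\varepsilon$, we choose

$$K=\lfloor\kappa^2/C_0^2\rfloor,\qquad k=\Big\lfloor\frac K8\ln\frac1\varepsilon\Big\rfloor,\qquad T=k+K+2.\tag{4.8}$$

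For large $\kappa$ and small $\varepsilon$, we have $k\ge c\kappa^2\ln(1/\varepsilon)$. Since $\tau\ge\exp(-2/K)$, we also have $\tau^T\ge c\varepsilon^{1/4}$. For small $\varepsilon$, the conclusion of (4.2) therefore implies $\|\Phi(x)\|>\varepsilon\|\Phi(0)\|$. To check its hypothesis, we shall use

$$S(U^Tx)\le\Big(\sum_{j\ge k+2}(v_j^Tx)^2\Big)^{1/2}+\|U-V\|\,\|x\|.\tag{4.9}$$

The first theorem treats deterministic methods.

**Theorem 4.2.** *There are absolute constants $c,C,\kappa_0,\varepsilon_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$. For every deterministic method with at most $c\kappa^2\ln(1/\varepsilon)$ evaluations, there is a problem in $\mathcal P(\kappa)$ of dimension $n\le C\kappa^6/\varepsilon$ on which*

$$\|\Phi(\hat x)\|>\varepsilon\|\Phi(0)\|.\tag{4.10}$$

*The problem has a unique solution and bounded level sets, and $\|M^{-1}\|\le2$.*

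*Proof.* Use (4.8). We may assume that the method makes exactly $k$ evaluations, and we write $x^{k+1}=\hat x$. Choose $\xi_1,\dots,\xi_T$ in order, taking $\xi_j$ to be a vertex of the polytope

$$\big\{\xi_j\in[0,1]^m:\ \mathbf 1^T\xi_j=pm,\quad v_j^Tx^i=0\ \text{ for }1\le i\le\min\{j-1,k+1\}\big\}.$$

This polytope is nonempty, since it contains $p\mathbf 1$.

The construction is well defined. The choice of $\xi_1$ determines $q$, and hence $x^1$. Once $x^1,\dots,x^i$ are known, we can choose $\xi_{i+1}$. All $v_j$ with $j>i$ will be orthogonal to $x^i$. By (4.7), $M(\xi)x^i$ then depends only on $\xi_1,\dots,\xi_{i+1}$, and this answer determines $x^{i+1}$. The points so obtained are those generated by the method on LCP$(M(\xi),q(\xi))$. In particular, $v_j^T\hat x=0$ for $j\ge k+2$.

Each polytope has at most $T$ equality constraints, so each vertex $\xi_j$ has at most $T$ fractional coordinates. Round them to 0 or 1. This changes $\xi_j$ by at most $\sqrt T$ in norm, and its sum by at most $T$. For $m\ge CT$, normalizing the columns of the rounded matrix $V$ gives a partition matrix $U$ with

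$$\|U-V\|\le C\sqrt{T/m}.$$

Take $m=\lceil CT/\beta^2\rceil$ with $C$ large enough. Then (4.1) holds, and (4.9) gives $S(U^T\hat x)\le\beta\|\hat x\|$. Lemma 4.1 yields (4.10) and the other properties of the problem. Finally,

$$n\le CT^2K\tau^{-2T}\le C\kappa^6\varepsilon^{-1/2}\ln^2(1/\varepsilon)\le C\kappa^6/\varepsilon.\qquad\square$$

A single random query would reveal the groups in $M(\xi)$. For randomized methods we prevent this by adding a small Gaussian matrix, as in [13]. The Gaussian matrix is part of the problem, and all evaluations remain exact.

**Theorem 4.3.** *Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$. There is a dimension $n$, depending only on $\kappa$ and $\varepsilon$, with the following property. For every randomized method with at most $c\kappa^2\ln(1/\varepsilon)$ evaluations, there is a problem in $\mathcal P(\kappa)$ of dimension $n$ on which (4.10) holds with probability at least $0.9$. The problem has a unique solution and bounded level sets, and $\|M^{-1}\|\le2$.*

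*Proof.* Use (4.8), and let the entries of $\xi$ be independent Bernoulli variables with mean $p$. Let $Z$ be an independent $n\times n$ matrix of independent standard normal variables. Put

$$W=\frac{Z+Z^T}{\sqrt{2n}},\qquad M=M(\xi)+\frac\beta{10}W,\qquad q=q(\xi).$$

Let $m\to\infty$ with $K,T$ fixed. With probability tending to one, $\|Z\|\le3\sqrt n$, so that $\|W\|\le5$. Also with probability tending to one, normalizing the columns of $V$ gives a partition matrix $U$. By the law of large numbers, $\|U-V\|\to0$ in probability. Hence (4.1) holds with probability tending to one.

Fix the seed of the method. By the Gram–Schmidt process, there are orthonormal vectors $w_1,\dots,w_{k+1}$ with $x^i\in\mathrm{span}\{w_1,\dots,w_i\}$, where $x^{k+1}=\hat x$. If $x^i$ lies in the earlier span, we choose $w_i$ by a fixed rule. Let $\Pi_i$ be the projector onto $\{w_1,\dots,w_{i-1}\}^\perp$, and put $Y_i=\Pi_iMw_i$. Since $M$ is symmetric, $q,Y_1,\dots,Y_{i-1}$ determine $Mw_1,\dots,Mw_{i-1}$, and hence $w_i$.

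Conditionally on $\xi,Y_1,\dots,Y_{i-1}$, the vector $Y_i$ is Gaussian with

$$\text{mean }\ \Pi_iM(\xi)w_i,\qquad\text{covariance }\ \frac{\beta^2}{100n}(\Pi_i+w_iw_i^T).\tag{4.11}$$

This is the conditional law used in [13]. It follows by induction from orthogonal invariance: for a fixed unit vector $w$, the compression of $W$ to $w^\perp$ is independent of $Ww$ and is a Gaussian symmetric matrix with the same entry variances.

Let $P$ be the law of this experiment, and put

$$a_i=m\sum_{j>i}\mathbb E_P(v_j^Tw_i)^2,\qquad1\le i\le k+1.$$

We show that these numbers are bounded independently of $m$ and of the method. Fix $i$. Let $M'(\xi)$ be obtained from (4.7) by replacing $v_j$ with zero for all $j>i$. Let $Q$ be the law of the experiment with $M'(\xi)$ in place of $M(\xi)$, and with the same $q$. For every $w$,

$$\|(M(\xi)-M'(\xi))w\|^2\le C\sum_{j\ge i}(v_j^Tw)^2.$$

Let $\mathrm{KL}$ be the relative entropy of $P$ with respect to $Q$ on the variables $(\xi,Y_1,\dots,Y_{i-1})$. The chain rule, (4.11) and $n\le2mT$ give

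$$\mathrm{KL}\le\frac{50n}{\beta^2}\sum_{l<i}\mathbb E_P\|(M(\xi)-M'(\xi))w_l\|^2\le\frac{CT}{\beta^2}\sum_{l<i}a_l.$$

Let $j>i$ and $L=m(v_j^Tw_i)^2$. Under $Q$, the vector $\xi_j$ is independent of $w_i$. Hoeffding's inequality gives

$$Q(L\ge t)\le2\exp(-2p\bar p\,t)\le2\exp(-t/3),$$

so $\mathbb E_Q\exp(L/6)\le3$. The Donsker–Varadhan inequality states that $\mathbb E_P(L/6)\le\mathrm{KL}+\ln\mathbb E_Q\exp(L/6)$. Summing over $j>i$, we obtain

$$a_i\le6T\Big(\ln3+\frac{CT}{\beta^2}\sum_{l<i}a_l\Big).$$

By induction, all $a_i$ are bounded in terms of $K$ and $T$ alone.

Since $\hat x$ lies in the span of $w_1,\dots,w_{k+1}$,

$$\sum_{j\ge k+2}(v_j^T\hat x)^2\le\|\hat x\|^2\sum_{i=1}^{k+1}\sum_{j>i}(v_j^Tw_i)^2.$$

The double sum has expectation $\sum_ia_i/m$, which tends to zero uniformly over methods and seeds. By (4.9), there is an $m$, depending only on $K$ and $T$, for which (4.1) and $S(U^T\hat x)\le\beta\|\hat x\|$ hold together with probability at least $0.9$.

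Averaging over the seed and applying Fubini's theorem, we find a fixed pair $(\xi,Z)$ for which this event has probability at least $0.9$ over the seed. This pair satisfies (4.1), and Lemma 4.1 completes the proof. □

We finally turn to the stationarity criterion of [9].

**Corollary 4.4.** *Let $\Delta,\varepsilon>0$ satisfy $\Delta\ge C\varepsilon^2$. For every randomized method with at most $c\Delta\varepsilon^{-2}$ evaluations, there is a symmetric LCP$(M,q)$, of dimension depending only on $\Delta\varepsilon^{-2}$, with $\|M\|\le4$ and $\Psi(0)=\Delta$, on which $\|\nabla\Psi(\hat x)\|>\varepsilon$ with probability at least $0.9$. Its level sets are bounded, and the only stationary point of $\Psi$ is the solution.*

*Proof.* Multiplying $x$ and $q$ by $t>0$ multiplies $\Phi$ and $\nabla\Psi$ by $t$, and preserves $\mathcal P(\kappa)$. Since $q$ is known, a method can rescale any problem with $\Psi(0)>0$ to one with $\Psi(0)=\Delta$ at no cost. Apply Theorem 4.3 to the given method composed with this rescaling, with accuracy $\varepsilon_0$ and $\kappa=\varepsilon_0\sqrt{2\Delta}/\varepsilon$. On the rescaled problem, with probability at least $0.9$,

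$$\|\nabla\Psi(\hat x)\|\ge\|\Phi(\hat x)\|/\kappa>\varepsilon_0\sqrt{2\Delta}/\kappa=\varepsilon.\qquad\square$$

**Remark 4.5.** (i) By Proposition 2.3(i), the orders in Theorems 4.2 and 4.3 and in Corollary 4.4 are sharp. The hard problems satisfy Assumption A of [9], so the lower bounds also apply to the nonlinear class studied there.

(ii) The dimension must grow with the number of evaluations, since $n$ evaluations determine $M$. We do not obtain a polynomial bound on the dimension for randomized methods. The absolute constants come partly from compactness arguments and have not been computed.

(iii) The hard matrices are indefinite. No claim is made for the positive semidefinite subclass.

## Appendix Proof of Lemma 3.1

With $u=-u_0+2t$, we have $\mathbf p+t\mathbf d=\frac12(1+u,1-u)$. Differentiation gives

$$\frac d{dt}\varphi(\mathbf p+t\mathbf d)=\chi(-u_0+2t),\qquad\chi(u)=u-\frac{\sqrt2\,u}{\sqrt{1+u^2}}.$$

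Therefore

$$\omega'(s)=p\bar p\,\big[\chi(-u_0+2\bar ps)-\chi(-u_0-2ps)\big].\tag{A.1}$$

The function $\chi$ is odd, negative on $(0,1)$, and positive on $(1,\infty)$. Its derivatives are

$$\chi'(u)=1-\sqrt2(1+u^2)^{-3/2},\qquad\chi''(u)=3\sqrt2\,u(1+u^2)^{-5/2}.$$

In particular, $\chi'(\pm u_0)=0$, $\chi'(1)=\frac12$, $\chi'\ge1-\sqrt2$, and $|\chi''|\le\chi''(\frac12)<\frac54$. Also, $\chi'$ is increasing and concave on $[u_0,\infty)$.

From (A.1), we get $\omega'(0)=\omega'(1)=\omega''(0)=0$ and

$$\omega'''(0)=4p\bar p(\bar p^2-p^2)\chi''(-u_0)<0.$$

Since $(0,1)=\mathbf p-p\mathbf d$ and $\nabla^2\varphi(\mathbf p)\mathbf p=\nabla\varphi(\mathbf p)$, we also get

$$\mathbf d^T\nabla^2\varphi(\mathbf p)(0,1)^T=\chi(-u_0)-2p\chi'(-u_0)=\chi(-u_0)>0.$$

It remains to exclude other zeros of $\omega'$. For $s\ne0$, put $a=2\bar p|s|$ and $b=2p|s|$, so that $a>3b$.

If $s>1$, the two arguments in (A.1) lie in $(1,\infty)$ and $(-\infty,-1)$, so $\omega'(s)>0$.

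If $0<s<1$ and $a\ge u_0$, they lie in $[0,1)$ and $(-1,0)$, so $\omega'(s)<0$.

If $s>0$ and $a<u_0$, we use $-\chi''(u)\ge2|u|$ on $[-u_0,0]$. Taylor's formula gives

$$\chi(-u_0)-\chi(-u_0+a)\ge2\int_0^a(a-t)(u_0-t)\,dt\ge\tfrac23u_0a^2>3b^2.$$

On the other hand, $\chi(-u_0)-\chi(-u_0-b)\le\frac58b^2$. Hence $\omega'(s)<0$.

If $s<0$, then

$$\chi'(-u_0-a)\ge\min\{a,\tfrac12\},\qquad\chi'(-u_0+b)\ge-\min\{\tfrac54b,\sqrt2-1\}.$$

The first bound follows from the concavity and monotonicity of $\chi'$ on $[u_0,\infty)$ and from $1-u_0<\frac12$. Consequently

$$\omega''(s)=2p\bar p\,\big[\bar p\,\chi'(-u_0-a)+p\,\chi'(-u_0+b)\big]>0\qquad\forall s<0.$$

Since $\omega'(0)=0$, it follows that $\omega'(s)<0$ for $s<0$. □
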